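# Universal kernel machines: stable states without a filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel machine, in the sense of Vertechi and Bergomi, is a reproducing kernel Hilbert space of maps $f$ such that every $\mathrm{id}-f$ is invertible. Their constructions order the neurons by a filtration, which confines $f$ to a closed, proper class of maps. We show that in infinite dimension no such restriction is needed. On $L^2(\mathbb R)$ we give an explicit kernel machine that is *universal*: both its elements and their stable states approximate every continuous map, uniformly on compact sets. The kernel follows the orbits of a measure-preserving map of an interval. It is a universal kernel machine exactly when that map is conservative and ergodic and the interval has infinite length. If the values of the kernel need not be self-adjoint, a universal kernel machine can also be Lipschitz, with a forward pass that converges at any prescribed rate. In the other direction, universal kernel machines do not exist in finite dimension, contain no nonconstant compact map, and, when Lipschitz, have generic elements of infinite depth.

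## 1 Introduction

**Background.** Vertechi and Bergomi [14] describe a neural network by a single map $f$ on the space $X$ of all its activations. The output on input $g$ is the solution of $u=g+f(u)$, and $f$ is a *machine* if this equation is well posed. A *kernel machine* is a whole reproducing kernel Hilbert space (RKHS) of machines, so it can be trained without constraints on the parameters. Both constructions in [14], of finite and of infinite depth, rest on a filtration of $X$: a neuron sees only the neurons before it. The sequel [15] also relies on a chain of subspaces. Monotone equilibrium networks [17] dispense with the order, but constrain the weights instead.

The most expressive kernels are the universal ones [5, 6], whose RKHS is dense among continuous maps. At first sight these cannot be kernel machines. A dense RKHS approximates the identity on every compact set, whereas a machine cannot agree with the identity at two points.

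Some earlier results suggest that infinite dimension leaves room between these two requirements. Square-zero operators are strongly dense [10], and injective neural operators are universal [8], but neither family is a vector space. Schaefer [13] found an irreducible positive operator with spectral radius zero, and de Pagter [7] proved that no compact operator has these properties. Hadwin et al. [9] found an algebra of nilpotent operators with no nontrivial closed invariant subspace. These linear results are the closest precedents we know.

**Aim.** We ask how expressive a kernel machine can be. The question concerns maps of the whole state space, with no division into input and output neurons, and it requires a complete vector space of nonlinear machines.

**Contributions.** Let $T(s)=s-1/s$ be Boole's transformation. For $u,v\in L^2(\mathbb R)$, let $K(u,v)$ be multiplication by the function

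$$
s\longmapsto\prod_{j\ge1}\Big(1-2^{-j}+2^{-j}e^{-(u(T^js)-v(T^js))^2}\Big).
$$

We prove that $K$ is a kernel machine under the definitions of [14], and that its RKHS and its stable states are both dense for uniform convergence on compact sets. We determine exactly which measure-preserving maps of an interval can replace $T$. On a bounded interval, with $T$ conservative and ergodic, we find the radius of the largest centered open ball of machines.

From this example we obtain Lipschitz universal kernel machines, with values that are not self-adjoint, whose forward pass converges as fast as we wish. Among Lipschitz universal kernel machines this cannot be improved to termination in finitely many steps.

Finally, we prove obstructions. No kernel machine is dense uniformly on a ball, and a kernel machine with dense stable states contains no nonconstant compact map. The kernel machines implemented in [14] cannot be enlarged to universal ones. Our approximation results are qualitative: we give no bound on the norm needed for a given accuracy.

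Two techniques are borrowed. Well-posedness is proved by contraction on average, as for random recurrences [4]. The obstruction to compact maps adapts Lomonosov's use of Schauder's theorem [12].

**Structure.** Section 2 fixes the definitions. Section 3 builds the main example. Section 4 treats speed of convergence and depth, and Section 5 contains the remaining obstructions.

## 2 Machines

Throughout, $X$ is a nonzero, real, separable Hilbert space.

### 2.1 Stable state

Following [14], a continuous map $f\colon X\to X$ is a *machine* if $\mathrm{id}-f$ is a homeomorphism. Its *stable state* is $S_f=(\mathrm{id}-f)^{-1}$. The forward pass is the sequence

$$
h_0=\mathrm{id},\qquad h_{n+1}=\mathrm{id}+f\circ h_n,
$$

and $f$ has *finite depth* if $h_{n+1}=h_n$ for some $n$.

A continuous $f$ is *square-zero* if $f(u+\lambda f(v))=f(u)$ for all $u,v\in X$ and $\lambda\in\mathbb R$. Such a map is a machine, with $S_f=\mathrm{id}+f$.

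### 2.2 Operator-valued kernels

A *kernel* is a map $K\colon X\times X\to\mathcal L(X)$ such that $K(u,v)^*=K(v,u)$ and $\sum_{i,j}\langle K(u_i,u_j)b_j,b_i\rangle\ge0$ for all finite families [11]. The definition in [14] also asks that each value be self-adjoint. Our main example satisfies this stronger condition, and we will say when it is dropped.

Let $H$ be the RKHS of $K$ and let $E_u\colon H\to X$ be evaluation at $u$, so that $K(u,v)=E_uE_v^*$. We call $K$ *Lipschitz* if $\|E_u-E_v\|\le\lambda\|u-v\|$ for some $\lambda$, as in [14, Thm. 5].

We use a standard fact about feature maps (see [6, Prop. 1]). Suppose that $K(u,v)=\Phi(u)\Phi(v)^*$, where the $\Phi(u)$ are bounded operators from a Hilbert space $W$ to $X$. Then $H$ consists of the maps $f(u)=\Phi(u)F$ with $F\in W$, and $\|f\|_H$ is the least norm of an $F$ representing $f$.

**Definition 1.** A kernel is a *kernel machine* [14, Def. 9] if every $f\in H$ is a machine and both $(f,u)\mapsto f(u)$ and $(f,g)\mapsto S_f(g)$ are continuous on $H\times X$.

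### 2.3 Universality

A family of continuous maps $X\to X$ is *dense* if, for every compact $Y\subseteq X$, its restrictions to $Y$ are uniformly dense in $C(Y,X)$.

**Definition 2.** A kernel machine is *universal* if both $H$ and $\{S_f: f\in H\}$ are dense.

**Remark 1.** The kernel machines of [14, Prop. 1 and Thm. 5] are never universal. If $\pi$ is the orthogonal projection onto a member of the filtration, then every $f\in H$ satisfies $\pi f(u)=\pi f(\pi u)$. This identity passes to pointwise limits, and it excludes some continuous maps unless $\pi$ is $0$ or $\mathrm{id}$. A trivial finite filtration gives only constant maps.

## 3 Orbit kernel machines

We let each neuron read the neurons along its orbit under a map $T$. For universality, an orbit must visit every region. For well-posedness, it must rarely meet neurons with large weights. The two demands are compatible when the measure is infinite.

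### 3.1 The kernel

Let $\Omega\subseteq\mathbb R$ be an interval of length $|\Omega|\in(0,\infty]$, let $X=L^2(\Omega)$, and let $T\colon\Omega\to\Omega$ preserve Lebesgue measure. Relations between functions on $\Omega$ are meant almost everywhere. For real sequences $\xi,\eta$, put

$$
k(\xi,\eta)=\prod_{j\ge1}\Big(1-2^{-j}+2^{-j}e^{-(\xi_j-\eta_j)^2}\Big)
=\sum_J\beta_J\exp\Big(-\sum_{j\in J}(\xi_j-\eta_j)^2\Big). \tag{1}
$$

The sum runs over the finite sets $J$ of positive integers. The weights $\beta_J=\prod_{j\in J}2^{-j}\prod_{j\notin J}(1-2^{-j})$ are positive and add up to $1$.

Thus $k$ is a scalar kernel, continuous in the product topology, with $k(\xi,\xi)=1$. Its RKHS $G$ is separable. By the theorem on sums of kernels [3], $G$ contains the Gaussian RKHS in the variables $(\xi_j)_{j\in J}$, for every finite $J$.

**Definition 3.** For $u\in X$, write $o_u(s)=(u(Ts),u(T^2s),\dots)$. The *orbit kernel* $K_T$ assigns to $(u,v)$ the operator of multiplication by $s\mapsto k(o_u(s),o_v(s))$.

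The values of $K_T$ are positive operators that commute and depend only on $u-v$. The contractions

$$
\Phi(u)\colon L^2(\Omega;G)\to X,\qquad(\Phi(u)F)(s)=F_s(o_u(s)),
$$

satisfy $K_T(u,v)=\Phi(u)\Phi(v)^*$. Hence $K_T$ is a kernel, and each $f$ in its RKHS $H$ can be written as

$$
f(u)(s)=F_s(o_u(s)),\qquad\text{where } c(s):=\|F_s\|_G \text{ satisfies } \|c\|_2=\|f\|_H.
$$

For measurable $p\ge0$, define

$$
Mp=2c^2\sum_{j\ge1}2^{-j}\,p\circ T^j.
$$

The operator $M$ is monotone and countably additive. If $p$ is integrable, so is the series, and therefore $Mp<\infty$.

From the product in (1),

$$
\|k(\cdot,\xi)-k(\cdot,\eta)\|_G^2=2\big(1-k(\xi,\eta)\big)\le2\sum_j2^{-j}(\xi_j-\eta_j)^2.
$$

The Cauchy–Schwarz inequality then gives the pointwise bounds

$$
|f(u)|\le c,\qquad|f(u)-f(v)|^2\le M\big(|u-v|^2\big). \tag{2}
$$

**Proposition 1.** *The map $(f,u)\mapsto f(u)$ is continuous on $H\times X$.*

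*Proof.* Since $\|f(u)-f'(u)\|\le\|f-f'\|_H$, we may fix $f$. By passing to subsequences, it suffices to consider sequences with $\sum_m\|u_m-u\|^2<\infty$. For these,

$$
\sum_m|f(u_m)-f(u)|^2\le M\Big(\sum_m|u_m-u|^2\Big)<\infty.
$$

So $f(u_m)\to f(u)$ almost everywhere. As $|f(u_m)|\le c$, the convergence also holds in $X$. ∎

We need three facts from ergodic theory [1, §§1.2, 2.2], [2].

1. The map $T$ is *conservative and ergodic* if and only if, for every set $B$ of positive measure, almost every $s$ has $T^js\in B$ for some $j\ge1$.
2. In that case, Hopf's ratio ergodic theorem states that, for $p,q\in L^1(\Omega)$ with $q\ge0$ and $\int q>0$,
$$
\frac{\sum_{j=1}^Np\circ T^j}{\sum_{j=1}^Nq\circ T^j}\longrightarrow\frac{\int p}{\int q}\quad\text{almost everywhere.} \tag{3}
$$
3. Boole's transformation $T(s)=s-1/s$, with $T(0)=0$, preserves Lebesgue measure on $\mathbb R$ and is conservative and ergodic.

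Take $q=1_B$ in (3) and let $|B|$ increase to $|\Omega|$. For integrable $p\ge0$ this gives

$$
\limsup_{N\to\infty}\frac1N\sum_{j=1}^Np\circ T^j\le\frac1{|\Omega|}\int p. \tag{4}
$$

The right-hand side is zero if $|\Omega|=\infty$.

### 3.2 Existence of the stable state

An element of $H$ need not be a contraction. However, its iterates contract along almost every orbit once the average weight is small.

**Proposition 2.** *Let $T$ be conservative and ergodic, and let $z>0$ satisfy $2z\|c\|_2^2<|\Omega|$. Then, for every integrable $p\ge0$,*

$$
Rp:=\sum_{n\ge0}z^nM^np<\infty\quad\text{almost everywhere.}
$$

*Proof.* Fix $s$ and put $a_i=2z\,c(T^is)^2$. For $n\ge1$,

$$
z^nM^np(s)=\sum_{0=j_0<j_1<\dots<j_n}2^{-j_n}\,a_{j_0}\cdots a_{j_{n-1}}\,p(T^{j_n}s).
$$

Summing over $n$ and grouping the terms by $j=j_n$, we obtain

$$
Rp(s)=p(s)+a_0\sum_{j\ge1}2^{-j}\,p(T^js)\prod_{i=1}^{j-1}(1+a_i).
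$$

For almost every $s$, (4) shows that the averages of $a_1,a_2,\dots$ have upper limit less than $1$. By the inequality of arithmetic and geometric means, the product is at most $\theta^{j-1}$ for some $\theta<2$ and all large $j$. Again by (4), $p(T^js)=O(j)$. The series therefore converges. ∎

**Theorem 1.** *Let $T$ be conservative and ergodic, and let*

$$
U=\{f\in H:\|f\|_H^2<|\Omega|/2\}.
$$

*Every $f\in U$ is a machine, and $h_n(g)\to S_f(g)$ for every $g\in X$. The map $(f,g)\mapsto S_f(g)$ is continuous on $U\times X$. If $|\Omega|<\infty$, every ball with center $0$ and larger radius contains a map that is not a machine.*

*Proof.* Let $f\in U$, and choose $z>1$ with $2z\|c\|_2^2<|\Omega|$.

*Existence.* Put $u_n=h_n(g)$. By (2),

$$
|u_{n+1}-u_n|^2\le M^n(c^2)\le z^{-n}R(c^2).
$$

By Proposition 2, $u_n$ converges almost everywhere. As $|u_n-g|\le c$, it converges in $X$. By Proposition 1, the limit solves $u=g+f(u)$.

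*Uniqueness.* Suppose that $u=g+f(u)$ and $u'=g'+f(u')$. Put $p=|u-u'|^2$ and $z'=z/(z-1)$. From (2) and the inequality $(a+b)^2\le z'a^2+zb^2$,

$$
p\le z'|g-g'|^2+zMp.
$$

Iterate this bound. The remainder $z^nM^np$ tends to zero because $Rp<\infty$. Hence

$$
|u-u'|^2\le z'R\big(|g-g'|^2\big). \tag{5}
$$

Taking $g=g'$ gives uniqueness.

*Continuity.* It suffices to consider sequences $g_m\to g$ for which $e=\sum_m|g_m-g|^2$ is integrable. By (5),

$$
\sum_m|S_f(g_m)-S_f(g)|^2\le z'Re<\infty.
$$

Each term is at most $2e+8c^2$, so dominated convergence gives $S_f(g_m)\to S_f(g)$ in $X$. Thus $f$ is a machine.

For $f'\in U$ and $g'\in X$, we have

$$
S_{f'}(g')=S_f\big(g'+(f'-f)(S_{f'}(g'))\big).
$$

The argument on the right is within $\|g'-g\|+\|f'-f\|_H$ of $g$. This proves joint continuity at $(f,g)$.

*Sharpness.* Let $|\Omega|<\infty$, so that each constant $a>0$ belongs to $X$. Write $\mathbf a$ and $\mathbf 0$ for the constant sequences, and put $\kappa=k(\mathbf a,\mathbf 0)$. Define $f$ by

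$$
F_s=\frac{a}{2(1-\kappa)}\big(k(\cdot,\mathbf a)-k(\cdot,\mathbf 0)\big).
$$

Then $f(a)-f(0)=a$, so $\mathrm{id}-f$ is not injective. Moreover,

$$
\|f\|_H^2\le\frac{|\Omega|\,a^2}{2(1-\kappa)}.
$$

With $x=1-e^{-a^2}$ we have $\kappa=\prod_j(1-2^{-j}x)$, so $1-e^{-x}\le1-\kappa\le x$. The bound therefore tends to $|\Omega|/2$ as $a\to0$. ∎

### 3.3 Density

By (3), almost every neuron can estimate a given linear functional of $u$ from the values on its own orbit. We use this to approximate arbitrary maps. We also arrange that the neurons being read are disjoint from those being written.

**Theorem 2.** *If $T$ is conservative and ergodic, the square-zero elements of $H$ form a dense family.*

*Proof.* Fix a compact $Y\subseteq X$. For measurable $Z\subseteq\Omega$, let

$$
H_Z=\{f\in H: 1_Zf(u)=0\text{ and }f(u)=f(1_Zu)\text{ for all }u\}.
$$

This is a vector space of square-zero maps. Let $\mathcal A_Z$ be the closure of its restrictions in $C(Y,X)$.

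*Step 1: $\mathcal A_Z$ contains every continuous $\varphi$ that is the pointwise limit of a uniformly bounded sequence $\varphi_m\in\mathcal A_Z$.*

The functions $\varepsilon_m(u)=\|\varphi_m(u)-\varphi(u)\|$ tend weakly to zero in $C(Y,\mathbb R)$, by the Riesz representation theorem and dominated convergence. By Mazur's lemma, some convex combinations of them tend to zero uniformly. The same combinations of the $\varphi_m$ tend uniformly to $\varphi$.

*Step 2: if $e\in X$ vanishes off $Z$, $v\in X$ vanishes on $Z$, and $\alpha\in\mathbb R$, then $u\mapsto\cos(\alpha+\langle u,e\rangle)\,v$ belongs to $\mathcal A_Z$.*

Fix $N$ and let $J(s)=\{1\le j\le N:T^js\in Z\}$. For $0\le t\le1$ and measurable real functions $\omega_1,\dots,\omega_N$, define

$$
\varphi_{\omega,t}(u)(s)=v(s)\cos\Big(\alpha+\sum_{j\in J(s)}\omega_j(s)\,u(T^js)\Big)\exp\Big(-t\sum_{j\in J(s)}u(T^js)^2\Big).
$$

All these functions are dominated by $|v|$. Hence each $\varphi_{\omega,t}$ is continuous in $u$, and the almost everywhere limits below are also limits in $X$.

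The Gaussian RKHS on $\mathbb R^J$ consists of the continuous, square-integrable $F$ with $\int|\widehat F(y)|^2e^{|y|^2/4}dy<\infty$ [16, Thm. 10.12]. For $0<t\le1$ and $w\in\mathbb R^J$, it contains $\cos(\alpha+w\cdot\xi)e^{-t|\xi|^2}$. Indeed, the squared Fourier transform of this function is bounded by a multiple of $\sum_\pm e^{-|y\pm w|^2/(2t)}$.

Suppose that $t>0$ and that the $\omega_j$ take finitely many values. Then $\varphi_{\omega,t}$ is represented by an $F$ for which $F_s$ is $v(s)$ times one of finitely many elements of $G$. Thus $\varphi_{\omega,t}\in H_Z$. Approximating measurable functions by simple ones and letting $t\to0$, Step 1 gives $\varphi_{\omega,0}\in\mathcal A_Z$ for every measurable $\omega$.

Now fix $q>0$ with $\int q=1$, and choose

$$
\omega_j(s)=\frac{e(T^js)}{\sum_{i=1}^Nq(T^is)}.
$$

Since $e$ vanishes off $Z$, the sum inside the cosine is the ratio in (3) with $p=ue$. For each $u$, it tends almost everywhere to $\langle u,e\rangle$ as $N\to\infty$. A second application of Step 1 proves the claim.

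*Step 3: choice of $Z$.*

The functions $\cos(\alpha+\langle\cdot,e\rangle)$ span an algebra that contains the constants and separates points. Every element of $C(Y,X)$ is a uniform limit of maps with finite-dimensional range. By the Stone–Weierstrass theorem, it is therefore enough to approximate

$$
\Theta(u)=\sum_{l=1}^L\cos(\alpha_l+\langle u,e_l\rangle)\,v_l .
$$

Fix $0<\delta<1$. Let $Z_m$ be the set of $s\in\Omega$ for which the fractional part of $ms$ is less than $\delta$. By Step 2, the map

$$
\Theta_m(u)=\sum_{l=1}^L\cos\big(\alpha_l+\langle u,\delta^{-1}1_{Z_m}e_l\rangle\big)\,(1-1_{Z_m})v_l
$$

belongs to $\mathcal A_{Z_m}$.

As $m\to\infty$, the indicator $1_{Z_m}$ tends to the constant $\delta$ in the weak-star topology of $L^\infty$. Therefore $\|1_{Z_m}v_l\|^2\to\delta\|v_l\|^2$ and $\langle u,\delta^{-1}1_{Z_m}e_l\rangle\to\langle u,e_l\rangle$. The second convergence is uniform on $Y$, because the functionals are uniformly bounded. Consequently,

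$$
\limsup_{m\to\infty}\ \sup_{u\in Y}\|\Theta_m(u)-\Theta(u)\|\le\sqrt\delta\sum_l\|v_l\|.
$$

Since $\delta$ is arbitrary, the proof is complete. ∎

We can now characterize the universal orbit kernel machines.

**Theorem 3.** *Let $T$ preserve Lebesgue measure on an interval $\Omega$. Then $K_T$ is a universal kernel machine if and only if $T$ is conservative and ergodic and $|\Omega|=\infty$. In particular, Boole's transformation gives a universal kernel machine on $L^2(\mathbb R)$ that is translation invariant and has self-adjoint values.*

*Proof.* Assume both conditions. Then $U=H$ in Theorem 1, so $K_T$ is a kernel machine by that theorem and Proposition 1. By Theorem 2, $H$ is dense. Given a continuous $\Theta$ on a compact set, Theorem 2 also provides a square-zero $f\in H$ close to $\Theta-\mathrm{id}$. Then $S_f=\mathrm{id}+f$ is close to $\Theta$.

Conversely, suppose that $T$ is not conservative and ergodic. There are then sets $A,B$ of finite positive measure such that $T^js\notin B$ for all $s\in A$ and $j\ge1$. Every $f\in H$ satisfies $f(1_B)=f(0)$ on $A$, so $H$ is not dense. If $T$ is conservative and ergodic but $|\Omega|<\infty$, then $K_T$ is not a kernel machine, by Theorem 1. ∎

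## 4 Convergence and depth

The forward pass in Theorem 1 converges, but we gave no uniform rate. We now show that any rate is compatible with universality, while for Lipschitz kernels finite depth is not.

### 4.1 Arbitrarily fast convergence

We cut each orbit when it comes close to the origin. This produces a dense span of finite-depth machines, which we then give rapidly decreasing weights. The resulting kernel is a kernel in the sense of Section 2.2, but its values are not self-adjoint.

**Theorem 4.** *Let $(\rho_n)_{n\ge1}$ be any sequence of positive numbers. There is a Lipschitz universal kernel machine $K'$ on $L^2(\mathbb R)$, with trace-class values, whose RKHS $H'$ satisfies*

$$
\|h_n(g)-S_f(g)\|\le\rho_n\|f\|_{H'}^{\,n+1}\qquad\text{for all } f\in H',\ g\in X,\ n\ge1.
$$

*Proof.* Let $T$ be Boole's transformation and $H$ the RKHS of $K_T$. For integers $r\ge1$, put

$$
\tau_r(s)=\inf\{j\ge0:|T^js|<1/r\}.
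$$

These functions are finite almost everywhere and nondecreasing in $r$. They tend to infinity almost everywhere, since almost every orbit avoids $0$. Moreover,

$$
\tau_r(T^js)=\tau_r(s)-j\qquad\text{whenever } j\le\tau_r(s). \tag{6}
$$

*Elementary maps.* Call $\varphi$ *elementary of level $r$* if

$$
\varphi(u)(s)=1_A(s)\,\gamma(o_u(s)),\qquad\gamma(\xi)=\exp\Big(-\sum_{j\in J}(\xi_j-\eta_j)^2\Big),
$$

where $A$ has finite measure and, for some integer $N$, we have $A\subseteq\{\tau_r=N\}$ and $J\subseteq\{1,\dots,N\}$.

The Gaussians $\gamma$ span a dense subspace of $G$, because the series (1) for $k(\cdot,\eta)$ converges in $G$. Given a set $A$ of finite measure and an integer $N_0$, the set $A\cap\{N_0\le\tau_r\le N_1\}$ approximates $A$ in measure when first $r$, and then $N_1$, is large. Hence the functions $1_A\gamma$ that define elementary maps span a dense subspace of $L^2(\mathbb R;G)$. By separability, some sequence $\varphi_1,\varphi_2,\dots$ of elementary maps has dense span in $H$.

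Let $A_i,J_i,r_i$ be the data of $\varphi_i$. Define bounded, order-preserving operators on $X$ by

$$
Q_ip=1_{A_i}\sum_{j\in J_i}p\circ T^j.
$$

The partial derivatives of each $\gamma$ are bounded by $1$, so $|\varphi_i(u)-\varphi_i(v)|\le Q_i|u-v|$.

*Every product of $2^m$ factors from $\{Q_1,\dots,Q_m\}$ is zero.* Suppose that $Q_{i_1}\cdots Q_{i_n}\ne0$. Then there is a chain of points $s_l\in A_{i_l}$, $1\le l\le n$, with $s_{l+1}=T^{j_l}s_l$ and $j_l\in J_{i_l}$. Let $i$ be an index occurring in the chain whose level $r$ is maximal. At each step,

$$
1\le j_l\le\tau_{r_{i_l}}(s_l)\le\tau_r(s_l).
$$

By (6), $\tau_r(s_l)$ is finite and strictly decreasing from the first occurrence of $i$ onward. As $\tau_r$ is constant on $A_i$, the index $i$ occurs only once. Removing that position leaves two chains, each using fewer distinct indices. By induction, a chain using at most $m$ indices has length at most $2^m-1$.

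*The kernel.* Choose $w_i>0$ decreasing so quickly that, for all $m\ge0$,

$$
\sum_{i>m}w_i\big(\|Q_i\|+\|\varphi_i\|_H\big)\le\min\Big(1,\ \min_{2^m\le n<2^{m+1}}\frac{\rho_n}{n}\Big).
$$

Define $K'(u,v)b=\sum_iw_i^2\langle b,\varphi_i(v)\rangle\,\varphi_i(u)$. This series converges in trace norm. The space $H'$ consists of the maps $f=\sum_ia_iw_i\varphi_i$ with $a\in\ell^2$, and $\|f\|_{H'}$ is the least possible $\|a\|_2$.

Thus $H'$ is a dense subspace of $H$, with $\|f\|_H\le\|f\|_{H'}$. In particular, $K'$ is a kernel machine. By joint continuity, convergence in $H$ implies uniform convergence on compact sets, both of the maps and of their stable states. Hence $K'$ is universal.

*The rate.* Put $Q=\sum_iw_iQ_i$. Then $\|Q\|\le1$ and

$$
|f(u)-f(v)|\le\|f\|_{H'}\,Q|u-v|\qquad(f\in H'), \tag{7}
$$

so $K'$ is Lipschitz. For $2^m\le n<2^{m+1}$, the partial sum $P=\sum_{i\le m}w_iQ_i$ satisfies $\|P\|\le1$ and $P^n=0$. Therefore

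$$
\|Q^n\|=\|Q^n-P^n\|\le n\|Q-P\|\le\rho_n.
$$

By (7), the $n$-th iterate of $u\mapsto g+f(u)$ has Lipschitz constant at most $\rho_n\|f\|_{H'}^n$. It sends $g$ to $h_n(g)$ and fixes $S_f(g)$. Since $\|S_f(g)-g\|\le\|f\|_{H'}$, the estimate follows. ∎

### 4.2 Infinite depth is unavoidable

The numbers $\rho_n$ in Theorem 4 can be arbitrarily small, but none of them can be zero.

**Theorem 5.** *Let $K$ be a Lipschitz kernel machine whose RKHS $H$ is dense. Then the machines of finite depth form a meagre subset of $H$.*

*Proof.* Fix $g\in X$, and put $C_d=\{f\in H:h_{d+1}(g)=h_d(g)\}$, with $C_{-1}=\emptyset$. These sets are closed and increasing, and their union contains all machines of finite depth. We show that each has empty interior.

Otherwise, take the least $d$ for which $C_d$ has interior, and an interior point $f\notin C_{d-1}$. The points $x_i=h_i(g)$, $0\le i\le d$, are distinct. Indeed, if $x_i=x_j$ with $i<j\le d$, the sequence is periodic from $i$ onward and eventually constant. This forces $x_{i+1}=x_i$, and so $f\in C_{d-1}$.

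Let $L$ be a Lipschitz constant for $f$, and put $B=\sum_{i<d}L^i$. Choose $\delta>0$ with $(L+1)B\delta<1$. By density, there is $f'\in H$ with

$$
\|f'(x_i)\|<\delta\quad(i<d),\qquad\|f'(x_d)\|>1.
$$

Let $x_i(t)$ be the forward pass of $f+tf'$ at $g$. For small $t>0$, the same inequalities hold at the points $x_i(t)$. Hence, for $i<d$,

$$
\|x_{i+1}(t)-x_{i+1}\|\le L\|x_i(t)-x_i\|+t\delta,
$$

and so $\|x_d(t)-x_d\|\le tB\delta$. Using $x_d=g+f(x_d)$, we get

$$
\|x_{d+1}(t)-x_d(t)\|\ge t-(L+1)\,tB\delta>0.
$$

Thus $f+tf'\notin C_d$ for all small $t>0$, a contradiction. ∎

## 5 Obstructions to universality

### 5.1 Approximation on balls

Density cannot be strengthened to exact interpolation, since no machine fixes two points. Nor can compact sets be replaced by bounded ones, because kernel machines obey a maximum principle.

**Proposition 3.** *Let $f$ belong to the RKHS of a kernel machine. If $f$ is bounded on a closed ball $B$, then $\sup_B\|f\|=\sup_{\partial B}\|f\|$. Consequently, for every unit vector $v$ and every $f$ in the RKHS,*

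$$
\sup_{\|u\|\le1}\big\|f(u)-(1-\|u\|)v\big\|\ge\tfrac12 .
$$

*Proof.* For $t>0$, the homeomorphism $\mathrm{id}-tf$ maps the interior of $B$ onto a bounded open set whose boundary is the image of $\partial B$. From any point of a bounded open set, moving away from the origin along a ray leads to a boundary point of larger norm. Hence

$$
\sup_{u\in B}\|u-tf(u)\|=\sup_{u\in\partial B}\|u-tf(u)\|.
$$

Divide by $t$ and let $t\to\infty$ to obtain the first claim. If the supremum in the second claim is a finite number $d$, the first claim gives $1-d\le\|f(0)\|\le d$. ∎

### 5.2 Compact maps

Our examples read the values of $u$ at individual points, rather than averages of $u$. The next theorem shows that the resulting lack of compactness is necessary. We call a map *compact* if every point has a neighborhood whose image is relatively compact.

**Theorem 6.** *Let $K$ be a kernel machine whose stable states are dense, and let $H$ be its RKHS.*

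1. *Every compact map in $H$ is constant.*
2. *Let $K_0$ be a kernel, continuous in operator norm, whose RKHS $H_0$ is contained in $H$. Suppose that the values of $K_0$ commute with one another, or that they are all self-adjoint and compact. Then $H_0$ consists of constant maps.*

*Proof.* Put $D(x,y)=\{f(y)-f(x):f\in H\}$. We first show that the following situation is impossible.

> $(*)$ There are nonempty open sets $U,U'\subseteq X$, a compact convex set $Y$ with $0\notin Y$, and a continuous map $\sigma\colon U\times U'\to Y$ such that $\sigma(x,y)\in D(x,y)$ for all $x,y$.

Assume $(*)$. On the compact set $\{0\}\cup Y$, consider the continuous map that sends $0$ to a point of $U$ and all of $Y$ to a point of $U'$. Approximating it, we find $f\in H$ with $S_f(0)\in U$ and $S_f(Y)\subseteq U'$. By Schauder's theorem, the self-map $g\mapsto\sigma(S_f(0),S_f(g))$ of $Y$ has a fixed point $g$.

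Put $x=S_f(0)$ and $y=S_f(g)$. These points differ because $g\ne0$. Since $g\in D(x,y)$, there is $f'\in H$ with $g=f'(y)-f'(x)$. Then

$$
y-f(y)-f'(y)=g-f'(y)=-f'(x)=x-f(x)-f'(x).
$$

So $f+f'\in H$ is not a machine, a contradiction.

*Part 1.* Suppose that $f\in H$ is compact and $f(p)\ne f(p')$. On a small product neighborhood of $(p,p')$, the map $\sigma(x,y)=f(y)-f(x)$ has relatively compact image, contained in a closed ball that misses $0$. The closed convex hull of this image is compact. This gives $(*)$.

*Part 2, compact values.* Let $E_x$ denote evaluation on $H_0$. By self-adjointness,

$$
K_0(x,y)b=K_0(y,x)b=E_yE_x^*b.
$$

The operator $E_y$ is compact because $E_yE_y^*=K_0(y,y)$ is. Also, $\|E_x\|^2=\|K_0(x,x)\|$ is locally bounded. Hence $x\mapsto K_0(x,y)b$ is a compact map, and it is constant by Part 1. Such maps span a dense subspace of $H_0$, so all elements of $H_0$ are constant.

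*Part 2, commuting values.* The positive operators

$$
\Gamma(x,y)=(E_y-E_x)(E_y-E_x)^*=K_0(x,x)+K_0(y,y)-K_0(x,y)-K_0(y,x)
$$

commute and depend continuously on $(x,y)$. The range of $\Gamma(x,y)$ lies in $D(x,y)$.

If $H_0$ contains a nonconstant map, then $\Gamma(p,p')\ne0$ for some $p,p'$. Choose $\eta>0$ such that the spectral subspace $V$ of $\Gamma(p,p')$ for $[\eta,\infty)$ is nonzero. Every $\Gamma(x,y)$ preserves $V$, and its restriction to $V$ is invertible for $(x,y)$ near $(p,p')$. A fixed nonzero $v\in V$ therefore lies in $D(x,y)$ for all such pairs. The constant map $\sigma=v$ gives $(*)$. ∎

**Corollary 1.** *A nonzero separable real Hilbert space carries a universal kernel machine if and only if it is infinite-dimensional.*

*Proof.* An infinite-dimensional space is isometric to $L^2(\mathbb R)$, so Theorem 3 applies. In finite dimension every continuous map is compact. By Theorem 6, a universal kernel machine would contain only constants. Its stable states would then be translations, which are not dense. ∎

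**Remark 2.** The finite- and infinite-depth kernels implemented in [14], with a scalar Gaussian as base kernel, are norm-continuous and have commuting values. By Theorem 6, no universal kernel machine contains their RKHS. Universality therefore cannot be reached by adding connections to those architectures.

**Remark 3.** Theorem 6 also accounts for the difference between our two examples. The kernel of Theorem 3 has commuting values, so it cannot be norm-continuous. The kernel of Theorem 4 is norm-continuous and has compact values, so these cannot all be self-adjoint.

## 6 Conclusions

A filtration is sufficient to build a Hilbert space of machines, but it is not necessary. Following the orbits of a conservative ergodic map of an unbounded interval gives a kernel machine that approximates every continuous map on compact sets, while each of its elements has a unique stable state. On a bounded interval, the same kernel is guaranteed to be well posed for $\|f\|_H^2<|\Omega|/2$, and this constant is sharp.

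Several features of the examples cannot be improved. The state space must be infinite-dimensional, approximation by the RKHS cannot be uniform on balls, and nonconstant compact maps must be absent. For Lipschitz universal kernel machines, the forward pass can converge at any prescribed rate, but the generic element has infinite depth.

One case remains open. We do not know whether a universal kernel machine can be Lipschitz and have self-adjoint values at the same time. By Theorem 6, its values could neither all commute nor all be compact.

## References

[1] J. Aaronson. *An Introduction to Infinite Ergodic Theory*. American Mathematical Society, 1997.

[2] R. L. Adler and B. Weiss. The ergodic infinite measure preserving transformation of Boole. *Israel Journal of Mathematics*, 16:263–278, 1973.

[3] N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

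[4] A. Brandt. The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Advances in Applied Probability*, 18:211–220, 1986.

[5] A. Caponnetto, C. A. Micchelli, M. Pontil, and Y. Ying. Universal multi-task kernels. *Journal of Machine Learning Research*, 9:1615–1646, 2008.

[6] C. Carmeli, E. De Vito, A. Toigo, and V. Umanità. Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 8:19–61, 2010. arXiv:0807.1659.

[7] B. de Pagter. Irreducible compact operators. *Mathematische Zeitschrift*, 192:149–153, 1986.

[8] T. Furuya, M. Puthawala, M. Lassas, and M. V. de Hoop. Globally injective and bijective neural operators. arXiv:2306.03982, 2023.

[9] D. Hadwin, E. Nordgren, M. Radjabalipour, H. Radjavi, and P. Rosenthal. A nil algebra of bounded operators on Hilbert space with semisimple norm closure. *Integral Equations and Operator Theory*, 9:739–743, 1986.

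[10] P. R. Halmos. *A Hilbert Space Problem Book*. Springer, second edition, 1982.

[11] H. Kadri, E. Duflos, P. Preux, S. Canu, A. Rakotomamonjy, and J. Audiffren. Operator-valued kernels for learning from functional response data. *Journal of Machine Learning Research*, 17, 2016. arXiv:1510.08231.

[12] V. I. Lomonosov. Invariant subspaces for the family of operators which commute with a completely continuous operator. *Functional Analysis and Its Applications*, 7:213–214, 1973.

[13] H. H. Schaefer. Topologische Nilpotenz irreduzibler Operatoren. *Mathematische Zeitschrift*, 117:135–140, 1970.

[14] P. Vertechi and M. G. Bergomi. Parametric machines: a fresh approach to architecture search. arXiv:2007.02777, 2020.

[15] P. Vertechi and M. G. Bergomi. Machines of finite depth: towards a formalization of neural networks. arXiv:2204.12786, 2022.

[16] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

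[17] E. Winston and J. Z. Kolter. Monotone operator equilibrium networks. arXiv:2006.08591, 2020.
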